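\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{On the accuracy of the equivalence between the Ashkin-Teller and the four-state Potts-glass neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how closely the free energy of the Hebbian Ashkin-Teller network with equal couplings matches that of the four-state anisotropic Potts-glass network. We consider $N$ sites, a fixed positive temperature different from the zero-load transition temperature, and an extensive load below a temperature-dependent threshold. Restricted to a neighbourhood of one retrieval state, the mean total free energies agree up to a bounded error. Without this restriction they agree up to a bounded error above the transition temperature, but below it they differ by a term of exact order $\sqrt{N/\ln N}$. The isotropic Potts-glass network, with suitably matched load, obeys the same laws. At small load, however, its lowest energy without condensed patterns differs from that of the other two by order $N$.
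\end{abstract}

\maketitle

The ferromagnetic Ashkin-Teller (AT) model with three equal couplings is the four-state Potts model written in other variables \cite{AT}. In spin glasses the identification survives when the three bonds joining each pair of sites are given the same value \cite{NS}. In both cases it is exact for every system size.

For networks with the Hebb rule the relation is weaker. Boll\'e and Koz{\l}owski \cite{BK} compared the AT network \cite{BK12} with the anisotropic Potts network of Kanter (K) \cite{Kanter} and the isotropic one of Vogt and Zippelius (VZ) \cite{VZ}. They found no transformation relating the Hamiltonians. A replica calculation nevertheless gave the same limiting free energy density for AT and K, after a rescaling under which K stores three times as many patterns. That calculation assumes one condensed pattern and equal order parameters for the three AT couplings. For VZ they obtained an equivalence only at vanishing load, or at zero temperature within replica symmetry.

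Rigorous work has concentrated on the Hopfield model. Its retrieval states at small load are well understood \cite{BG,Tal}. Its limiting free energy is now known at all loads and temperatures \cite{Ali}, as is that of non-convex Gaussian vector spin glasses \cite{CHI}. Such limit formulas fix the total free energy up to $o(N)$. On a finer scale, Bovier and Mason \cite{BM} showed that the weights of the Hopfield retrieval states follow extreme value statistics when the number $p$ of patterns grows with $p^2\ln p/N\to0$. We know of no estimate of the error in the equivalence of \cite{BK}. The aim of this report is to prove a lower bound on that error, with a matching upper bound, at small extensive load and without replicas.

We describe site $i=1,\dots,N$ by $x_i=(s_i,\sigma_i,s_i\sigma_i)$, a vertex of the tetrahedron
\[
\cT=\{(1,1,1),\,(1,-1,-1),\,(-1,1,-1),\,(-1,-1,1)\}.
\]
The pattern entries $\psi_i^\mu$, $\mu=1,\dots,p$, are independent and uniform on $\cT$, so they have mean zero and covariance $I$. The symmetry group $\cS$ of $\cT$ consists of 24 signed permutation matrices, and only multiples of $I$ commute with all of them. For $3\times3$ matrices we write $A:B={\rm Tr}\,A^TB$ and $|A|^2=A:A$, and $A^\circ$ is the traceless part of $A$. The three Hamiltonians are
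\begin{equation}
{\cal H}_{mod}(x)=-\frac N2\sum_{\mu=1}^p|m_\mu(x)|^2,\qquad
m_\mu(x)=\Pi\Big(\frac1N\sum_i x_i(\psi_i^\mu)^T\Big),
\label{ham}
\end{equation}
where $\Pi$ is the orthogonal projection on a matrix algebra $\cA$ of dimension $d$. This algebra consists of the multiples of $I$ for K ($d=1$), the diagonal matrices for AT ($d=3$) and all matrices for VZ ($d=9$).

For AT and VZ, (\ref{ham}) is the Hamiltonian of \cite{BK} with the terms $i=j$ kept. For K it is one third of that Hamiltonian, which absorbs the rescaling of the temperature. The matching of loads in \cite{BK} says that
\[
M=dp
\]
is the same for K and AT, and we impose this for VZ as well. Throughout, $M$ is a multiple of 9 and $M/N\to\alpha>0$. The capacity used in \cite{BK} is $2\alpha/9$.

Let $L(h)=\ln\sum_{x\in\cT}e^{x\cdot h}$, and let $dz$ denote Lebesgue measure with a factor $(2\pi)^{-1/2}$ per coordinate. A Gaussian transformation gives
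\begin{equation}
Z=\sum_xe^{-\beta{\cal H}(x)}=\int_{\cA^p}e^{-U_0(z)}dz,\qquad
U_0(z)=\frac{|z|^2}2-\sum_iL\Big(\sqrt{\beta/N}\sum_\mu z_\mu\psi_i^\mu\Big).
\label{HS}
\end{equation}
Here $z/\sqrt{\beta N}$ is the vector of overlaps $m_\mu(x)$ plus an independent Gaussian vector of length about $\sqrt{\alpha/\beta}$.

We use the following facts about $\phi(h)=|h|^2/2\beta-L(h)$ \cite{EW}. Put $\beta_c=\frac34\ln3$. For $\beta\ne\beta_c$ the global minimizers of $\phi$ are the points $\beta mx$, $x\in\cT$, and the Hessian is positive definite there. Here $m=0$ if $\beta<\beta_c$, while for $\beta>\beta_c$ the number $m>0$ is the largest solution of $m=(e^{4\beta m}-1)/(e^{4\beta m}+3)$. A diagonal entry of the Hessian shows that $1-\beta(1-m^2)>0$, and we set
\[
\kappa=\frac{\beta m^2}{1-\beta(1-m^2)} .
\]
Let $z^\mu\in\cA^p$ have $\mu$th block $\sqrt{\beta N}\,mI$ and all other blocks zero. The partition function $Z^\mu$ of the $\mu$th retrieval state is the integral (\ref{HS}) restricted to $|z-z^\mu|\le r\sqrt N$.

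\begin{theorem}\label{main}
Fix $\beta>0$ with $\beta\ne\beta_c$. There are $r,\alpha_0>0$ such that the following holds for $0<\alpha<\alpha_0$.

(i) The three numbers $\E\ln Z^1_{mod}$ differ by at most a constant independent of $N$. If $\beta<\beta_c$, the same is true of the three numbers $\E\ln Z_{mod}$.

(ii) If $\beta>\beta_c$, each of the differences $\E\ln Z_K-\E\ln Z_{AT}$ and $\E\ln Z_{AT}-\E\ln Z_{VZ}$ equals
\begin{equation}
\big(\kappa_N+o(1)\big)\,\frac{\ln3}{2}\,\sqrt{\frac{M}{\ln N}}\,.
\label{gap}
\end{equation}
Here $\kappa/2\le\kappa_N\le2\kappa$ for large $N$, and $\limsup_N|\kappa_N-\kappa|\to0$ as $\alpha\to0$. If the K and AT networks store independent patterns, then $\Prob(Z_K>Z_{AT})\to3/4$.
\end{theorem}

No other choice of the number of patterns removes the discrepancy on both sides of the transition.

\begin{corollary}
Fix $0<\beta_1<\beta_c<\beta_2$ and a sufficiently small $\alpha>0$. There is $c>0$ such that, for large $N$ and every number $p'$ of patterns in the K network,
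\[
\max_{\beta\in\{\beta_1,\beta_2\}}\big|\E\ln Z_K(p',\beta)-\E\ln Z_{AT}(M/3,\beta)\big|\ge c\sqrt{N/\ln N}.
\]
\end{corollary}

The gap arises because the free energy of a single retrieval state fluctuates by order $\sqrt N$, the network selects the best of $p$ such states, and K has three times as many of them as AT. To see this effect one must show that nothing else separates the models on the same scale. Most of the proof is therefore a comparison of the models with bounded error.

We begin by isolating one retrieval state. A \emph{local system} has variables $z=(z_0,\zeta)$, where $\zeta=(z_1,\dots,z_n)\in\cA^n\simeq\mathbb R^{dn}$ and $n-p$ is bounded. The block $z_0$ ranges either over $\cA$ or over the multiples of $I$. The fields are
\begin{equation}
h_i(z)=\sqrt{\frac\beta N}\Big(z_0\psi_i+\sqrt t\sum_{\nu=1}^nz_\nu g_i^\nu+\sqrt{\frac{1-t}3}\,G_i\zeta\Big),\qquad 0\le t\le1 .
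\label{field}
\end{equation}
The \emph{signal} $\psi$ is a pattern. Each entry $g_i^\nu$ of the \emph{column} $g^\nu$ is a uniform point of $\cT$ or a standard Gaussian vector, times a deterministic factor in $[0,1]$. The $G_i$ are standard Gaussian $3\times dn$ matrices. All these variables are independent, and $t=1$ unless stated otherwise.

Fix a smooth convex $\theta$ that vanishes on $[0,1]$ and has slope $3\beta$ on $[4,\infty)$. With $z^*=(\sqrt{\beta N}\,mI,0)$, put
\[
U(z)=\frac{|z|^2}2-\sum_iL(h_i(z))+Nr^2\,\theta\Big(\frac{|z-z^*|^2}{Nr^2}\Big),\qquad X=\ln\int e^{-U}dz .
\]
We write $\av\cdot$ for the average with weight $e^{-U}$, $y_i=\nabla L(h_i)$ for the local magnetization, and $U_0$ for $U$ without its last term. Note that $|y_i|^2\le3$ and $0\le\nabla^2L\le3$. When $z_0\in\cA$, the signal is $\psi^\mu$ and the columns are the other patterns, $X$ is denoted by $X_\mu$.

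The first lemma adapts the local convexity argument of Bovier and Gayrard \cite{BG}.

\begin{lemma}\label{convex}
One can choose $r$ and $\alpha_0$ so that every local system satisfies, outside an event of exponentially small probability,
\[
\sum_i|h_i(w)|^2\le2\beta|w|^2\ \text{ for all }w,\qquad c\le\nabla^2U\le C\ \text{ everywhere},\qquad\av{|z-z^*|^2}\le CM .
\]
The constants $c,C>0$ depend only on $\beta$.
\end{lemma}

\begin{proof}
For a fixed unit vector $w$, the vectors $\sqrt{N/\beta}\,h_i(w)$ are independent, centred and sub-Gaussian with an absolute constant, and have second moment at most 1. Hence
\[
\Lambda:=\E\nabla^2U_0(z^*)\ge1-\beta\|\nabla^2L(\beta mx)\|=:2c>0 .
\]
Since $\nabla L(\beta mx)=mx$, we have $w\cdot\nabla U_0(z^*)=\sum_i[w\cdot z^*/N-m\psi_i\cdot h_i(w)]$. The terms are independent and centred, so the sum is sub-Gaussian with a constant depending only on $\beta$.

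Let $\epsilon>0$, take $\delta$ small in terms of $\epsilon$, and take $\alpha$ small in terms of both. Apply Bernstein's inequality on a $1/4$-net of the unit sphere with at most $9^{M+O(1)}$ points. Outside an event of exponentially small probability we get $\sum_i|h_i(w)|^2\le2\beta|w|^2$ and
\[
\sum_{i\in J}|h_i(w)|^2\le\epsilon|w|^2,\qquad\|\nabla^2U_0(z^*)-\Lambda\|\le\epsilon,\qquad|\nabla U_0(z^*)|^2\le CM ,
\]
for all $w$ and all sets $J$ of at most $\delta N$ sites. For the bound involving $J$, a fixed pair $(J,w)$ fails with probability at most $2^{\delta N}e^{-c'\epsilon N}$, and there are at most $(e/\delta)^{\delta N}$ sets.

Let $8\beta\rho^2=\delta\epsilon^2$. If $|z-z^*|\le2\rho\sqrt N$, at most $\delta N$ sites have $|h_i(z)-h_i(z^*)|>\epsilon$. As $\nabla^2L$ is bounded and Lipschitz,
\begin{equation}
\|\nabla^2U_0(z)-\Lambda\|\le C\epsilon\qquad\text{for }|z-z^*|\le2\rho\sqrt N .
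\label{hess}
\end{equation}
Choose $\epsilon$ with $C\epsilon\le c$ and let $r$ be the corresponding $\rho$. The last term of $U$ is convex and has bounded Hessian. This Hessian is at least $6\beta$ for $|z-z^*|\ge2r\sqrt N$, while $1-6\beta\le\nabla^2U_0\le1$ everywhere. This gives the bounds on $\nabla^2U$. Finally, integration by parts shows that $\av{(z-z^*)\cdot\nabla U}$ is the dimension, and $(z-z^*)\cdot\nabla U(z)\ge c|z-z^*|^2-|z-z^*||\nabla U(z^*)|$. The last claim follows.
\end{proof}

From now on, $B=O(a)$ for a random variable means that every $L^q$ norm of $B$, $q<\infty$, is at most $C_qa$. All quantities below have moments bounded by powers of $N$, since $U$ grows quadratically beyond a radius that is polynomial in $N$ and the disorder. Events of exponentially small probability can therefore be ignored.

We use two standard properties of a measure $e^{-U}$ with $\nabla^2U\ge c$. Its marginals satisfy the same bound \cite{BL}. It is also a $c^{-1/2}$-Lipschitz image of the standard Gaussian measure \cite{Caf}. Thus Lipschitz functions have Gaussian tails, and the $L^q$ Poincar\'e inequality
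\begin{equation}
\av{|f-\av f|^q}\le C_q\av{|\nabla f|^q}
\label{poin}
\end{equation}
holds with a constant independent of the dimension.

Next, the retrieval states carry the whole partition function up to a bounded factor.

\begin{lemma}\label{local}
For small $\alpha_0$, outside an event of exponentially small probability,
\[
Z^\mu\le e^{X_\mu}\le2Z^\mu\ \text{ for all }\mu,\qquad\max_\mu e^{X_\mu}\le Z\le48\sum_\mu Z^\mu .
\]
If $\beta<\beta_c$, then also $Z\le2Z^1$.
\end{lemma}

\begin{proof}
The bounds $Z^\mu\le e^{X_\mu}\le Z$ are immediate, and $e^{X_\mu}\le2Z^\mu$ follows from Lemma \ref{convex} and Markov's inequality.

Put $B=\sqrt{\beta/N}\,z$ and $h=\sum_\mu B_\mu\psi_1^\mu$, so that $\E U_0(z)=N\E\phi(h)$. Consider any sequence of $B$'s, with arbitrary numbers of blocks and bounded norms, along which $\E\phi(h)\to\min\phi$. We claim that, up to $o(1)$ in norm, $B$ has one block $\beta m\Gamma$ with $\Gamma\in\cS\cap\cA$ and all others zero. This is a statement of the type proved in \cite{FKN}.

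Indeed, the distance from $h$ to $\beta m\cT$ tends to zero in probability, and hence in every $L^q$. If $m=0$, then $|B|^2=\E|h|^2\to0$. Otherwise let $h^{(j)}$ be the $j$th component of $h$ and let $b_{\mu j}$ be the squared norm of row $j$ of $B_\mu$. Then
\[
\sum_\mu b_{\mu j}\to(\beta m)^2,\qquad4\sum_{\mu<\nu}b_{\mu j}b_{\nu j}\le{\rm Var}\big[(h^{(j)})^2\big]\to0 ,
\]
so one index $\mu(j)$ carries row $j$ up to $o(1)$. The three indices coincide because $\E h^{(1)}h^{(2)}h^{(3)}\to(\beta m)^3\ne0$. Every limit point of this block maps $\cT$ into $\beta m\cT$. The four images sum to zero and are therefore distinct. This proves the claim.

For any Lipschitz function $f$ and any $A,\epsilon>0$, Hoeffding's inequality on a net and the first bound of Lemma \ref{convex} give, for small $\alpha$,
\begin{equation}
\sup_{|B|\le A}\Big|\frac1N\sum_if\Big(\sum_\mu B_\mu\psi_i^\mu\Big)-\E f(h)\Big|\le\epsilon
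\label{lln}
\end{equation}
outside an event of exponentially small probability. We apply this to $f=L$. For large $|B|$ we use instead $U_0\ge|z|^2/2-N\ln4-\sqrt{6\beta N}|z|$. Together with the claim, these bounds give $\epsilon'>0$, depending only on $\beta$ and $r$, such that
\[
U_0(z)\ge N\min\phi+\epsilon'(N+|z|^2)
\]
outside the balls of radius $r\sqrt N$ around the points $\Gamma z^\mu$, $\Gamma\in\cS\cap\cA$.

This region contributes at most $e^{-N\min\phi-\epsilon'N}(2\epsilon')^{-M/2}$ to $Z$. On the other hand, $|w|^2/2\ge w\cdot z^1-|z^1|^2/2$ for all $w$ gives $Z\ge e^{-U_0(z^1)}=e^{-N\min\phi}$. For small $\alpha$ the balls thus carry at least half of $Z$. Left multiplication by $\Gamma$ preserves $U_0$, and for $m=0$ all the balls coincide. The lemma follows.
\end{proof}

We shall repeatedly delete variables from a local system.

\begin{lemma}\label{delete}
Split $z=(u,w)$ orthogonally with $u\in\mathbb R^j$. Let $X'$ and $\av\cdot'$ refer to the integral over $w$ at $u=0$, and put $\ell=\av{\nabla_uU}'$. If $c\le\nabla^2U\le C$, then
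\[
|X-X'|\le C'(j+|\ell|^2),\qquad\av{|u|^q}\le C_q(\sqrt j+|\ell|)^q .
\]
\end{lemma}

\begin{proof}
The function $V(u)=-\ln\int e^{-U(u,w)}dw$ satisfies $c\le\nabla^2V\le C$, $V(0)=-X'$ and $\nabla V(0)=\ell$. Bounding it between two quadratic functions gives the first claim. Its minimizer lies within $|\ell|/c$ of the origin, which gives the second.
\end{proof}

For $u=z_\nu$ with $\nu\ge1$ and $t=1$, we have
\begin{equation}
\ell=-\sqrt{\beta/N}\;\Pi\sum_i\av{y_i}'(g_i^\nu)^T=O(1),
\label{cavity}
\end{equation}
because the bounded vectors $\av{y_i}'$ do not depend on $g^\nu$. Thus $\av{|z_\nu|^q}=O(1)$, and deleting, adding or replacing a column changes $X$ by $O(1)$.

To compare means and small tail probabilities at the same time, we fix integers $k$ and $D$ and use two kinds of test functions on $\mathbb R^k$:
\begin{equation}
F(Y)=Y_1,\qquad\text{or}\qquad F(Y)=\prod_{a=1}^k\chi\big(\pm N^{-1/3}(Y_a-u)\big),\quad\chi(s)=\frac1{1+e^{-s}},\quad u\in\mathbb R .
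\label{test}
\end{equation}
For a random vector $Y$, put $\cE(Y)=1$ in the first case and $\cE(Y)=N^{-1/4}\E F(Y)+N^{-D}$ in the second. We write $Y\approx Y'$ if $|\E F(Y)-\E F(Y')|\le C\cE(Y)$ for all these $F$ and all large $N$. This relation is symmetric and transitive. Constants may now depend on $\alpha$, $k$ and $D$, but $\alpha_0$ does not.

If $Y'-Y=O(1)$ and $B=O(1)$, then every derivative of order $j\ge1$ obeys
\begin{equation}
\E|B\,\partial^jF(Y')|\le C_j\,\cE(Y).
\label{rule}
\end{equation}
This is clear for the first kind of $F$. For the second kind, $|\partial^jF|\le C_jN^{-1/3}F$. Moreover, $|B|\le N^{1/12}$ and $F(Y')\le2F(Y)$ except on an event whose probability is smaller than every power of $N$. It follows from (\ref{rule}) that $Y'-Y=O(1)$ implies $Y'\approx Y$.

The patterns that are not retrieved can now be made Gaussian by Lindeberg's method \cite{Cha}, which was used for the Hopfield model with error $o(N)$ in \cite{Ali}. Our patterns have a nonzero third moment, so the usual estimate gives an error of order $\sqrt N$, larger than (\ref{gap}). A parity argument removes this error.

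\begin{lemma}\label{lind}
Let $Y$ be the vector of the values of $X$ in $k$ local systems that have independent signals and share $p$ further patterns as columns. Let $Y'$ be the same vector with shared standard Gaussian columns. Then $Y\approx Y'$.
\end{lemma}

\begin{proof}
We replace the columns one at a time. Let $f(g)$ be the test function regarded as a function of the current column $g=g^\nu$, and let $\cE$ refer to the system just before this replacement. The substitution $z_\nu\to-z_\nu$ shows that $f$ is even.

Derivatives of $X$ in $g$ are joint cumulants of components of $\sqrt{\beta/N}\,z_\nu^Tx_i$ in the joint law of spins and $z$. Those of order $j$ are at most $C_jN^{-j/2}\av{|z_\nu|^j}$. By (\ref{cavity}) and (\ref{rule}),
\begin{equation}
\E|B\,\partial^jf(g)|\le C_jN^{-j/2}\cE\qquad\text{whenever }B=O(1).
\label{der}
\end{equation}
This holds uniformly over the laws of $g$ allowed in (\ref{field}), which include those occurring in integral Taylor remainders.

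Replace the entries $g_i$ successively, expanding to third order around $g_i=0$. The first two moments agree. The only nonzero third moment of a uniform point of $\cT$ is that of the product of its three components, which equals 1. Hence step $i$ changes $\E f$ by $-\E f_i+O(N^{-2}\cE)$, where $f_i=\partial_{i1}\partial_{i2}\partial_{i3}f$ is evaluated with $g_i=0$, the earlier entries Gaussian and the later ones in $\cT$.

The function $f_i$ is odd, so its mean would vanish if the later entries were Gaussian too. Make them Gaussian one by one, expanding $f_i$ to second order. By (\ref{der}) with $j=6$, each such step costs $O(N^{-3}\cE)$. Thus $\E f_i=O(N^{-2}\cE)$, and the whole column costs $O(\cE/N)$. The discrete Gronwall inequality over the $p$ columns completes the proof.
\end{proof}

The next lemma takes the place of the assumption in \cite{BK} that the order parameters of the three couplings are equal. Consider two local systems with the same $\cA$ and $t$, with $p$ standard Gaussian columns, and with $z_0$ restricted to multiples of $I$. Their signals are either equal or independent, and corresponding Gaussian entries have a common correlation in $[0,1]$. Draw $z$ and $z'$ independently from their Gibbs measures, and define
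\begin{gather*}
Q=\frac1N\sum_{\nu\ge1}z_\nu z_\nu'^T,\qquad\widetilde Q=\frac1N\sum_{\nu\ge1}z_\nu z_\nu^T,\qquad P=\frac1N\sum_iy_i\psi_i^T,\\
R=\frac1N\sum_iy_iy_i'^T,\qquad\widetilde R=\frac1N\sum_i\big(\nabla^2L(h_i)+y_iy_i^T\big).
\end{gather*}

\begin{lemma}\label{conc}
Under $\E\av\cdot$, each of these matrices is within $O(N^{-1/2})$ of its mean, uniformly in $t$ and in the correlation. The means are bounded multiples of $I$. For AT with $t=1$ and independent signals, the means of $Q$ and $R$ vanish.
\end{lemma}

\begin{proof}
Let $f$ be an entry of one of the matrices and put $\tau=1+(|z|+|z'|)/\sqrt N$. On the event of Lemma \ref{convex} we have $|\nabla f|\le C\tau N^{-1/2}$, and $\av{e^{A\tau}}$ is bounded for each fixed $A$. By (\ref{poin}), $f-\av f=O(N^{-1/2})$, and for every function $W$,
\begin{equation}
|\av{fW}-\av f\av W|\le CN^{-1/2}\av{|\nabla W|^2}^{1/2}.
\label{cov}
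\end{equation}

Move the Gaussian entries in a direction of unit length. The variations of the fields satisfy $\sum_i|\dot h_i(w)|^2\le C|w|^2/N$, so the explicit variation of $f$ is at most $C\tau N^{-1/2}$. The logarithm of the Gibbs weight varies by $W=\sum_i(y_i\cdot\dot h_i+y_i'\cdot\dot h_i')$, and $|\nabla W|\le C\tau$. By (\ref{cov}), the gradient of $\av f$ in the Gaussian entries has length at most $CN^{-1/2}$.

Next change the signals at site $i$ in any way. This changes $f$ by at most $C/N$ and multiplies the Gibbs weight by a factor $W_i$ between $e^{-C\tau}$ and $e^{C\tau}$. The factor is a function of $h_i,h_i',z_0/\sqrt N,z_0'/\sqrt N$ whose first derivatives are at most $Ce^{C\tau}$. Therefore $|\nabla\sum_ic_iW_i|\le Ce^{C\tau}$ whenever $\sum_ic_i^2=1$. Taking the supremum over $(c_i)$ in (\ref{cov}) gives
\[
\sum_i\big(\av{fW_i}-\av f\av{W_i}\big)^2\le C/N .
\]
As $\av{W_i}$ is bounded below, the changes $\Delta_i$ of $\av f$ satisfy $\sum_i\Delta_i^2\le C/N$.

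By the moment form of the Efron-Stein inequality \cite{BBLM}, the centred $L^q$ norm of a function of independent variables is at most $C_q$ times the $L^q$ norm of $(\sum_i\max\Delta_i^2)^{1/2}$. Use this for the signals and (\ref{poin}) for the Gaussian entries. The result is $\av f-\E\av f=O(N^{-1/2})$.

For $\Gamma\in\cS$, replace $\psi_i,g_i^\nu,z_\nu$ by $\Gamma\psi_i,\Gamma g_i^\nu,\Gamma z_\nu\Gamma^T$ in both systems, and rotate $G_i$ so that $G_i\zeta$ becomes $\Gamma G_i\zeta$. This preserves the law of the disorder and the value of $U$, and conjugates each of the five matrices by $\Gamma$. Their means are thus multiples of $I$.

In the last case of the lemma, take $\Gamma\in\cS$ diagonal. Replace only $\psi_i'$ and $z_\nu'$, $\nu\ge1$, by $\Gamma\psi_i'$ and $\Gamma z_\nu'$. This symmetry sends $Q,R$ to $Q\Gamma,R\Gamma$, and the four diagonal elements of $\cS$ sum to zero.
\end{proof}

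As a common reference we take $k$ local AT systems with independent signals, $p=M/3$ shared standard Gaussian columns, $t=1$ and $z_0$ a multiple of $I$. Let $Y_1,\dots,Y_k$ be their values of $X$, and put $b_N=\E Y_1$ and $\omega_N^2={\rm Var}\,Y_1$.

\begin{lemma}\label{compare}
In each of the three models, $(X_1,\dots,X_k)\approx(Y_1,\dots,Y_k)$.
\end{lemma}

\begin{proof}
In the system defining $X_a$, delete the other $k-1$ patterns among the first $k$ and add $k$ new ones, the same for all $a$. This costs $O(1)$. By Lemma \ref{lind} we may then make the $p$ shared columns Gaussian. Next apply Lemma \ref{delete} with $u=z_0^\circ$. By Lemma \ref{conc}, $\ell=-\sqrt{\beta N}\,\Pi\av{P^\circ}'=O(1)$, so restricting $z_0$ to multiples of $I$ also costs $O(1)$.

Now vary $t$, with the same $G_i$ in all $k$ systems, and call the resulting vector $Y(t)$. The Gaussian parts of $h_i(z)$ and $h_i(z')$ have covariance matrix $\beta(\frac13({\rm Tr}\,Q)I+tQ^\circ)$. Gaussian integration by parts yields
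\[
\frac d{dt}\E F(Y(t))=\frac{\beta N}2\,\E\Big[\sum_a\partial_aF\,\big(\av{\widetilde Q^\circ:\widetilde R^\circ}_a-\av{Q^\circ:R^\circ}_{aa}\big)+\sum_{a,b}\partial_a\partial_bF\,\av{Q^\circ:R^\circ}_{ab}\Big],
\]
where the subscripts name the systems from which $z$ and $z'$ are drawn. Each traceless matrix is $O(N^{-1/2})$ by Lemma \ref{conc}. By (\ref{rule}), the derivative is at most $C\cE(Y(t))$ in absolute value, and Gronwall's inequality gives $Y(1)\approx Y(0)$.

At $t=0$ the system has one signal coordinate and $M$ further coordinates, and (\ref{field}) no longer involves $\cA$. The law of $Y(0)$ is thus the same for the three models. For AT, $Y(1)$ is the reference vector.
\end{proof}

The first test function in (\ref{test}) gives $\E X_1=b_N+O(1)$ in all three models. With Lemma \ref{local} this proves part (i) of Theorem \ref{main}. For part (ii) we need the law of the reference vector, which we obtain by a martingale embedding as in \cite{EMZ}.

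\begin{lemma}\label{clt}
Let $\beta>\beta_c$ and write $\omega_N=\kappa_N\sqrt{M/2}$. Then $\limsup_N|\kappa_N-\kappa|\to0$ as $\alpha\to0$. For small $\alpha$, on a suitable probability space,
\[
Y_a=b_N+\omega_N\gamma_a+O(N^{1/4}),\qquad a=1,\dots,k,
\]
where the $\gamma_a$ are independent standard Gaussian variables.
\end{lemma}

\begin{proof}
Multiplying $h_i$ by ${\rm diag}(\psi_i)\in\cS$ shows that the conditional law of $Y_1$ does not depend on the signal. For the first claim we may thus take $\psi_i=(1,1,1)$.

Let $z_{\nu j}$ be the diagonal entries of $z_\nu$ and put $\xi_{\nu j}=N^{-1/2}\sum_ig^\nu_{ij}$, so that $\xi$ is standard Gaussian in $\mathbb R^M$. Then $\nabla U(z^*)=(0,-\sqrt\beta\,m\xi)$. The matrix $\Lambda$ is block diagonal and acts on $\zeta$ as the scalar $\lambda=1-\beta(1-m^2)$. For small $\alpha$, (\ref{hess}) holds with any prescribed $\epsilon$ and some $\rho=\rho(\epsilon)\le r$. Since $\av{\nabla U}=0$,
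\[
\big|\lambda\av\zeta-\sqrt\beta\,m\xi\big|\le C\epsilon\av{|z-z^*|}+\frac{C\av{|z-z^*|^2}}{\rho\sqrt N}\le C\Big(\epsilon+\frac{\sqrt\alpha}\rho\Big)\sqrt M ,
\]
where $C$ depends only on $\beta$. Furthermore,
\[
\frac{\partial}{\partial g^\nu_{ij}}\Big(Y_1-\frac\kappa2|\xi|^2\Big)=\sqrt{\frac\beta N}\Big[\av{(y_{ij}-m)z_{\nu j}}+m\Big(\av{z_{\nu j}}-\frac{\sqrt\beta\,m}\lambda\xi_{\nu j}\Big)\Big].
\]
As a vector in $(i,\nu,j)$, the first term on the right has length at most $CN^{-1/2}\av{|z-z^*|^2}\le C\sqrt{\alpha M}$. The second was just bounded. The standard deviation of $\kappa|\xi|^2/2$ is $\kappa\sqrt{M/2}$, so the Gaussian Poincar\'e inequality gives $\limsup_N|\kappa_N-\kappa|\le C(\epsilon+\sqrt\alpha/\rho)$. This proves the first claim. We decrease $\alpha_0$ so that $\kappa/2\le\kappa_N\le2\kappa$ for large $N$.

For the second claim, realize the array $g$ as the value at time 1 of a Brownian motion $(\mathsf B_s)$. Let $\E_s$ be the conditional expectation given the signals and $\mathsf B_s$. The Clark-Ocone formula reads
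\[
Y_a-b_N=\int_0^1u_a(s)\cdot d\mathsf B_s,\qquad u_a(s)=\E_s\nabla_gY_a .
\]
If $g'$ is a conditionally independent copy of $g$, the Gram matrix of the $u_a$ is
\[
\Sigma_{ab}(s)=\E_s\big[\nabla Y_a(g)\cdot\nabla Y_b(g')\big]=\beta N\,\E_s\av{Q:R}_{ab}.
\]
Lemma \ref{conc}, with correlation $s$, gives $\Sigma(s)=v(s)I+O(\sqrt N)$, where $v(s)=\E\Sigma_{11}(s)$ and $\int_0^1v=\omega_N^2$.

By polar decomposition and L\'evy's characterization, the vector $(Y_a-b_N)$ equals $\int_0^1\Sigma^{1/2}d\mathsf W$ for a $k$-dimensional Brownian motion $\mathsf W$. Set $\gamma=\omega_N^{-1}\int_0^1\sqrt v\,d\mathsf W$. Since $\|\Sigma^{1/2}-\sqrt v\,I\|\le\|\Sigma-vI\|^{1/2}=O(N^{1/4})$, the Burkholder-Davis-Gundy inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\Phi(u)=\Prob(\gamma_1>u)$. Apply Lemmas \ref{compare} and \ref{clt} with the second test function in (\ref{test}), with thresholds shifted by $\pm N^{1/3}\ln^2N$ and with $D$ large. For fixed $k$ and $A$ and either sign, we obtain
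\begin{equation}
\Prob\big(\pm(X_a-b_N)>\omega_Nu\ \text{ for all }a\le k\big)=\Phi(u)^k\big(1+O(N^{-1/7})\big),
\label{tail}
\end{equation}
uniformly in $0\le u\le A\sqrt{\ln N}$. Indeed, the shifts change $\ln\Phi(u)$ by $O(N^{-1/6}\ln^3N)$.

Define $a_p\sim\sqrt{2\ln N}$ by $p\,\Phi(a_p)=1$, and define $\Xi$ by $\max_\mu X_\mu=b_N+\omega_N(a_p+\Xi/a_p)$. Count the $\mu$ with $X_\mu>b_N+\omega_N(a_p+s/a_p)$. By exchangeability and (\ref{tail}), the $k$th factorial moment of this count tends to $e^{-ks}$. Hence $\Prob(\Xi\le s)\to\exp(-e^{-s})$.

The mean of $\Xi$ converges as well. For large $A$, the event $|\max_\mu X_\mu-b_N|>A\omega_N\sqrt{\ln N}$ contributes $o(1)$ to it, by (\ref{tail}) with both signs and the polynomial moment bounds. Outside this event $|\Xi|\le C\ln N$. In the remaining range the union bound gives $\Prob(\Xi>s)\le2e^{-s}$ for $s\ge0$. Chebyshev's inequality for the count gives $\Prob(\Xi\le s)\le2e^{s/2}+O(N^{-1/7})$ for $-a_p^2\le s\le0$, and by monotonicity the bound $O(N^{-1/7})$ holds for smaller $s$. Thus $\E\Xi$ tends to Euler's constant $\gamma_E$.

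By Lemma \ref{local}, $\ln Z=\max_\mu X_\mu+O(\ln N)$. Consequently
\begin{equation}
\E\ln Z_{mod}=b_N+\omega_N\Big(a_p+\frac{\gamma_E+o(1)}{a_p}\Big),\qquad p=M/d .
\label{final}
\end{equation}
The model enters only through $p$. Since $a_{3p}-a_p=(\ln3+o(1))/\sqrt{2\ln N}$, this proves (\ref{gap}). Finally, independent variables with distribution function $\exp(-e^{-s})$ satisfy $\Prob(\Xi+\ln3>\Xi')=3/4$.
\end{proof}

\begin{proof}[Proof of the Corollary]
By Jensen's inequality, each added pattern raises $\E\ln Z_K$ by at least $\beta/2$. If $p'\ge M$, the claim therefore follows from part (ii) at $\beta_2$. Let $n=M-p'>0$. By part (i), the discrepancy at $\beta_1$ is at least $\beta_1n/2-C$. It remains to treat $n\le\epsilon\sqrt{N/\ln N}$, for a small fixed $\epsilon$.

At $\beta_2$, apply Lemma \ref{delete} to each $X_\mu$ with $\mu\le p'$, deleting the last $n$ patterns at once. This gives $\ln Z_K(p')\ge X_\mu-C(n+|\ell_\mu|^2)$. By (\ref{cavity}), the $n$ coordinates of $\ell_\mu$ are conditionally independent and sub-Gaussian, so $\E\max_\mu|\ell_\mu|^2\le C(n+\ln N)$. The computation leading to (\ref{final}) applies to $\max_{\mu\le p'}X_\mu$, and $a_M-a_{p'}=o(1/a_M)$. Hence
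\[
\E\ln Z_K(p')\ge\E\ln Z_K(M)-Cn-o\big(\sqrt{N/\ln N}\big).
\]
For small $\epsilon$, at least half of the gap (\ref{gap}) remains.
\end{proof}

Theorem \ref{main} puts the isotropic model on the same footing as the other two in equilibrium. Away from the retrieval states, however, it differs from them already at order $N$. Call a configuration $\epsilon$-\emph{uncondensed} if $|m_\mu(x)|\le\epsilon$ for every $\mu$. The example below uses the propeller partition of Gaussian space, known from kernel clustering \cite{KN}.

\begin{theorem}\label{prop}
For all sufficiently small $\epsilon>0$ and $\alpha>0$, the following holds with probability tending to one. In the AT and K models every $\epsilon$-uncondensed configuration has ${\cal H}\ge-0.707N$. In the VZ model some $\epsilon$-uncondensed configuration has ${\cal H}\le-0.716N$.
\end{theorem}

\begin{proof}
Write ${\bf m}=(m_\mu(x))_\mu$, so that ${\cal H}=-N|{\bf m}|^2/2$. For AT and K we may assume $|{\bf m}|\ge1$. Then $B={\bf m}/|{\bf m}|$ has blocks of norm at most $\epsilon$, and
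\[
|{\bf m}|\le\frac1N\sum_if\Big(\sum_\mu B_\mu\psi_i^\mu\Big),\qquad f(h)=\max_{x\in\cT}x\cdot h .
\]
By (\ref{lln}) and Lindeberg's central limit theorem, the right side is uniformly as close as we wish to $\E f(h)$ with $h$ Gaussian, once $\epsilon$ and $\alpha$ are small. The covariance $\sum_\mu B_\mu B_\mu^T$ is diagonal, with entries $\lambda_j^2$ summing to 1.

Thus $\E f(h)$ is the Gaussian mean width of the four points $(\lambda_jx^{(j)})_{j\le3}$, $x\in\cT$, which lie on the unit sphere. Among four points on that sphere, the vertices of a regular tetrahedron have the largest mean width \cite{FT}. Hence $\E f(h)\le4\sqrt3\,\pi^{-3/2}\arctan\sqrt2=1.1886\ldots$, and half the square of this number is $0.7064\ldots$.

For VZ, let $\Pi_0$ project $\mathbb R^3$ on the plane parallel to one face of $\cT$. Put $B_\mu=\Pi_0/\sqrt{2p}$, so that $|B|=1$, and $h_i=\sum_\mu B_\mu\psi_i^\mu$. Let $x_i$ maximize $x\cdot h_i$ over the three vertices of that face, with a fixed rule for ties. The face has perimeter $6\sqrt2$, and $h_i$ tends in law to an isotropic planar Gaussian vector of mean length $\sqrt\pi/2$. By the law of large numbers and Cauchy's perimeter formula,
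\[
|{\bf m}|\ge\frac1N\sum_ix_i\cdot h_i\longrightarrow\frac{6\sqrt2}{2\pi}\cdot\frac{\sqrt\pi}2=\frac3{\sqrt{2\pi}} .
\]
Half the square of this number is $9/(4\pi)=0.7161\ldots$. By symmetry in $\mu$ and Bessel's inequality, $|\E m_\mu|^2\le3/p$. Hoeffding's inequality then gives $\max_\mu|m_\mu|\to0$ in probability.
\end{proof}

To summarize, at fixed $\beta\ne\beta_c$ and sufficiently small extensive load, the equivalence found in \cite{BK} holds without any assumption on replica symmetry or on the number of condensed patterns. Within one retrieval state the mean free energy densities agree up to $O(1/N)$. For the full networks below the transition temperature they differ by exact order $(N\ln N)^{-1/2}$, and the factor $\ln3$ in this difference records that the anisotropic Potts network stores three times as many patterns. The proof rests on convexity near the retrieval states and makes no statement about loads close to the storage capacity.

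In the same range the isotropic network joins the equivalence, provided it stores one third as many patterns as the AT network. This goes beyond the cases of vanishing load and zero temperature identified in \cite{BK}. By Theorem \ref{prop}, this equivalence cannot be extended to its lowest states without condensed patterns.

\end{document}
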